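# Limits of adaptive observers for neuronal circuits with uncertain half-activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much uncertainty in synaptic half-activations can be resolved in polynomial time. The setting is a conductance-based network of passive neurons with inhibitory synapses of known maximal conductance. Let $K$ be the ratio of the upper and lower persistent excitation bounds. We first give an adaptive observer that converges whenever each half-activation is known to within a constant multiple of $K^{-1/2}$, whatever the size of the network. We then show that, unless NP = RP, no polynomial-time estimator can guarantee the radius $K^{-1/2+\zeta}$ for any $\zeta>0$, or any fixed radius. The hard networks are globally identifiable, and they are persistently exciting along every bounded path of estimates. Under the same complexity assumption, the local convergence theorem of Burghi and Sepulchre therefore has no efficient global counterpart.

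## I. Introduction

Model-based control of a neuronal circuit requires estimating its parameters from recorded voltages. Maximal conductances enter the voltage equation linearly, and can be found by regression when the gating kinetics are known [11]. The kinetics, however, are known only approximately, and their parameters enter nonlinearly. The simplest such parameter is the *half-activation*, the midpoint of a sigmoidal activation curve.

Burghi and Sepulchre [4] designed adaptive observers for both kinds of parameter. Under persistent excitation, their observer for conductances converges globally [4, Theorem 1]. Their observer for uncertain kinetics converges from a neighbourhood of unspecified size [4, Theorem 2], although in their simulation it recovers half-activations from errors of tens of millivolts. The later distributed design [3] assumes known kinetics. This leaves open how large the neighbourhood can be made, and whether a better observer could be global.

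In this paper, we answer both questions in the worst case, for passive neurons coupled by inhibitory synapses of known conductance. The answer depends on the ratio $K$ of the two excitation bounds. Our first result is an observer that tolerates an error of order $K^{-1/2}$ in every half-activation simultaneously. Our main result is that no polynomial-time algorithm improves the exponent $1/2$, unless NP = RP. This holds for networks at rest, with at most three synapses per neuron, in which excitation persists along every bounded path of estimates. With a weaker excitation guarantee, it also holds for a single postsynaptic neuron.

Global observers for nonlinearly parameterized systems typically search the parameter space [5], [7], [16], or require a structural condition on the parameterization [15]. Convergence domains for linearly overparameterized models were studied in [2]. Our observer is a projected Landweber iteration, analysed through the tangential cone condition of [9]. Our contribution there is to verify that condition on a box whose width does not depend on the dimension.

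Fitting a sigmoidal unit [14] and inverting a neural network [13] are known to be NP-hard. Those results do not assume persistent excitation, which is the hypothesis that makes observers work. Here we must encode a hard problem in equations whose Jacobian has full column rank *because of its sign pattern alone*. Such patterns are called L-matrices, and they imply injectivity [8]. Recognizing them is coNP-complete [12]. We show that solving the equations remains hard when the pattern is promised to be an L-matrix. The construction borrows signed local assignments from lattice reductions [6], which [10] combines with unique satisfiability [17]. It also uses Arrow's argument that consistent choices define an ordering [1].

Section II introduces the model and the excitation assumptions. Section III presents the observer, and Section IV the lower bound. Section V treats a single neuron. The longer proofs are in the Appendix.

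### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. Absolute values and the symbol $\le$ apply entrywise, while $\preceq$ is the semidefinite order. We set $\sigma(x)=1/(1+e^{-x})$, so that $0<\sigma'\le 1/4$ and $|\sigma''|\le\sigma'$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the fixed numbers $a,b,\nu,\nu_{\rm L},\gamma$ below, and on $R$ and $\zeta$ in Theorems 2 and 3. Further dependence is shown by a subscript.

## II. System class

### A. Conductance-based network model

We use the network model of [4, Section II-C] without intrinsic ionic currents. Voltage is measured from the nominal half-activation, in units of the slope parameter of the activation curve. The dynamics are

$$\dot v_i=-(v_i-\nu_{\rm L})-\sum_{e\in E_i}\mu_e w_e(v_i-\nu)+u_i=:f_i(v,w,u),\tag{1a}$$

$$\dot w_e=a\,\sigma(v_{p(e)}-\eta_{k(e)})(1-w_e)-b\,w_e=:g_e(v,w,\eta).\tag{1b}$$

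Here $E_i$ is the set of synapses received by neuron $i$. Synapse $e$ has presynaptic neuron $p(e)$, type $k(e)\in\{1,\dots,n\}$, and known rational conductance $\mu_e\in(0,1]$. The unknown vector $\eta\in\mathbb R^n$ collects the half-activations. The rates $a,b>0$, the reversal potentials $\nu,\nu_{\rm L}$, and an observer gain $\gamma>0$ are arbitrary rational numbers, fixed throughout. We write $N$ for the number of neurons plus synapses, and $\bar w=a/(a+b)$.

**Definition 1.** An *experiment of radius $r$* consists of a network, a parameter $\eta\in H:=[-r,r]^n$, and a solution of (1) with $w_e(0)\in[0,1]$. Each $u_i$ and $v_i$ must be bounded by some $V\ge1$ and be $V$-Lipschitz. The synapses must be inhibitory: $v_i(t)\ge\nu$ whenever $E_i\neq\emptyset$.

### B. Persistent excitation

For (1), the augmented observer of [4] reads

$$\begin{aligned}\dot{\hat v}&=f(v,\hat w,u)+(\gamma I+\Psi P\Psi^{\mathsf T})(v-\hat v),&\dot{\hat\eta}&=\gamma P\Psi^{\mathsf T}(v-\hat v),\\ \dot{\hat w}&=g(v,\hat w,\hat\eta)+\Psi_wP\Psi^{\mathsf T}(v-\hat v),&\dot P&=\alpha P+\beta I-P\Psi^{\mathsf T}\Psi P,\end{aligned}\tag{2}$$

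with $\alpha>0$ and $\beta\ge0$. The matrix $\Psi_w$ has the entry $-\gamma q_e$ in position $(e,k(e))$ and zeros elsewhere. The sensitivities start from zero and obey

$$\dot q_e=-(a\sigma+b)q_e+a\sigma'(1-\hat w_e),\qquad \dot\Psi_{ik}=-\gamma\Psi_{ik}+\gamma\sum_{e\in E_i,\ k(e)=k}\mu_e(v_i-\nu)q_e,\tag{3}$$

where $\sigma$ and $\sigma'$ are evaluated at $v_{p(e)}-\hat\eta_{k(e)}$. In (3), the observer uses a saturated copy of $\hat w_e$. Since $[0,\bar w]$ is invariant for (1b), we take a saturation that is the identity on that interval and has supremum below one.

To make excitation independent of the observer, we allow (3) to be driven by other signals.

**Definition 2.** A *path* is a pair $(\hat\eta(t),\hat w(t))$ of bounded piecewise continuous signals with $\sup_{e,t}\hat w_e(t)<1$. A *model path* has $\hat\eta(t)\in H$, $\dot{\hat w}=g(v,\hat w,\hat\eta)$ and $\hat w(0)=0$. The *nominal path* is the model path with $\hat\eta\equiv0$. Its sensitivity is denoted by $\Psi_0$.

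**Assumption 1.** There are known $T,\delta,\Delta>0$ such that, along the nominal path,

$$\delta I\preceq\int_t^{t+T}\Psi^{\mathsf T}\Psi\,dt'\preceq\Delta I\qquad\text{for all }t\ge0.\tag{4}$$

We write $K=\Delta/\delta$.

**Assumption 2.** (i) The bounds (4) hold along every model path, with the same known $T,\delta,\Delta$. (ii) Along every path, the lower bound in (4) holds with some positive constant, which may depend on the path.

Our observer needs only Assumption 1, whereas our lower bound holds under Assumption 2. Part (ii) gives the excitation condition of [4, Assumption 5] on every trajectory of (2) with bounded $\hat\eta$. Some restriction of this kind is unavoidable, since $\sigma'$ vanishes at infinity.

The following example shows that (ii) does not make (2) globally convergent.

**Example 1.** Set

$$v^0=\ln\frac{b}{a+b},\qquad v^1=v^0-\ln3,\qquad z_k=-\tanh\frac{\eta_k}2,\qquad h(z)=\frac{z}{1-z/2}.$$

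At a constant presynaptic voltage $v_p$, a gate of type $k$ has equilibrium $\bar w\,\sigma(v_p-v^0-\eta_k)$. This equals

$$\bar w\,\frac{1+z_k}{2}\quad\text{if }v_p=v^0,\qquad\qquad \bar w\Big(\frac14+\frac38h(z_k)\Big)\quad\text{if }v_p=v^1.\tag{5}$$

A neuron resting at $\nu+1$ reveals its total synaptic conductance through (1a). Take three such neurons, revealing $z_1+z_2$, $h(z_1)+h(z_2)$ and $\mu z_1$, where $\mu>0$ is the conductance of the third neuron's only synapse. Every matrix with the resulting sign pattern has rank two. Hence $\eta$ is identifiable and Assumption 2(ii) holds.

Let the true parameter be $z=(1/4,-1/4)$. For any gains and all sufficiently small $\mu>0$, the observer (2) has an exponentially stable equilibrium with $\hat z$ near $(-1/4,1/4)$. See Appendix B.1. △

### C. Problem statement

Example 1 concerns one observer. To compare all designs, we use the following notion.

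**Definition 3.** An *estimator* is a randomized algorithm that receives the network without $\eta$, the rational numbers $r,T,\delta,\Delta,V$, and an accuracy $\varepsilon$. It may request $u_i(t)$ or $v_i(t)$ to precision $\varepsilon'$, at a cost $t+1/\varepsilon'$. It is *efficient* on a class of experiments if, on each experiment in the class:

- it returns $\hat\eta$ with $\|\hat\eta-\eta\|_\infty\le\varepsilon$ with probability at least $2/3$;
- its running time plus sampling cost is polynomial in the input length and in $N,V,T,\Delta,1/\delta,1/\varepsilon$.

Any adaptive observer with polynomial convergence time, noise gain and simulation cost gives an efficient estimator. Offline algorithms are covered as well. We ask how large $r$ can be, as a function of $K$, if an efficient estimator is to exist.

## III. Estimation under small uncertainty

The sensitivities of (1) are nonnegative, and shifting the half-activations changes each of them by a bounded factor.

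**Lemma 1.** *Let $\Gamma=1+a/(2b)$. Along every model path of an experiment of radius $r$,*

$$0\le e^{-\Gamma r}\,\Psi_0(t)\le\Psi(t)\le e^{\Gamma r}\,\Psi_0(t)\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix B.2. ∎

This suggests adapting with $\Psi_0$ alone. Choose a settling time $T_0$, and set $t_j=j(T_0+T)$ and $I_j=[t_j+T_0,t_{j+1}]$. Hold $\hat\eta(t)=\hat\eta^j$ on $[t_j,t_{j+1})$, and run

$$\begin{aligned}\dot{\hat v}&=f(v,\hat w,u)+\gamma(v-\hat v),\qquad \dot{\hat w}=g(v,\hat w,\hat\eta),\\ \hat\eta^{j+1}&=\Pi_H\Big(\hat\eta^j+\frac{\gamma}{\Delta}\int_{I_j}\Psi_0^{\mathsf T}(v-\hat v)\,dt\Big).\end{aligned}\tag{6}$$

Here $\hat v(0)=v(0)$, $\hat w(0)=0$, and $\Pi_H$ clips each coordinate to $[-r,r]$.

**Theorem 1.** *Let Assumption 1 hold, and suppose*

$$r\le\frac{1}{4\Gamma\sqrt K}.$$

*There is a constant $C$ such that, for $T_0\ge C\log(2+NVK/\sqrt\Delta)$ and every $\hat\eta^0\in H$,*

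$$\|\hat\eta^j-\eta\|\le\sqrt n\,\Big(1-\frac1{4K}\Big)^j,$$

*and $\hat v-v$ and $\hat w-w$ decay exponentially. The observer gives an efficient estimator on this class of experiments.*

*Proof.* See Appendix B.3. ∎

## IV. Estimation under larger uncertainty

This section shows that the exponent in Theorem 1 is optimal. Section IV-A encodes a Boolean formula in equations of the kind met in Example 1. Section IV-B studies their sign pattern, and Section IV-C turns them into an experiment.

### A. A system of monotone equations

Consider a 3-CNF formula in variables $x_1,\dots,x_m$. For $S\subseteq\{1,\dots,m\}$ with $1\le|S|\le5$, let $\Omega_S$ be the set of assignments to $S$ that satisfy every clause whose variables lie in $S$. We assume each $\Omega_S$ is nonempty, as it is for a satisfiable formula. Fix

$$M=100,\qquad B=10^4,\qquad\text{an integer }L\ge2B,\qquad \tau=\frac{1-1/M}{L}.$$

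Let $\mathcal F_S$ be the set of functions $\Omega_S\to\{-B,\dots,B\}$. Its size is bounded by an absolute constant. We call a function *ternary* if its values lie in $\{-1,0,1\}$, and write $\mathbf 1_\omega$ for the indicator of $\omega\in\Omega_S$. For $S\subset S'$, a function on $\Omega_S$ is also regarded as a function on $\Omega_{S'}$.

Introduce a *core unknown* $z_{S,\phi}$ for each $S$ and each $\phi\in\mathcal F_S$, and impose the following equations.

**(E1)** For each nonempty set of at most three distinct functions in $\mathcal F_S$ whose sum is a constant $k$, the corresponding unknowns sum to $\tau k$.

**(E2)** For $S\subsetneq S'$ and each ternary $\phi\in\mathcal F_S$, we require $z_{S,\phi}+z_{S',-\phi}=0$.

**(E3)** For each $S$ and each ordered pair of distinct $\omega,\omega'\in\Omega_S$, introduce a *chain* $z_0,\dots,z_{2L}$. Its ends are the core unknowns

$$z_0=z_{S,\ \mathbf 1_\omega-M\mathbf 1_{\omega'}},\qquad z_{2L}=z_{S,\ M\mathbf 1_\omega-\mathbf 1_{\omega'}},$$

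and its other members are new unknowns. For $l=1,\dots,L$, we require

$$h(z_{2l-2})+h(z_{2l-1})=0,\qquad z_{2l-1}+z_{2l}=0.$$

There are $O(m^5L)$ unknowns and equations. Each equation contains at most three unknowns, and each unknown occurs in $O(m^4)$ equations. Let $A$ be the $0/1$ incidence matrix, with one row per equation.

**Lemma 2.** *If $x$ satisfies the formula, then (E1)–(E3) has a solution with $z_{S,\phi}=\tau\phi(x|_S)$ and $\|z\|_\infty\le B/L$.*

*Proof.* These core values satisfy (E1), (E2) and the bound. If $x|_S\notin\{\omega,\omega'\}$, set the chain for $(\omega,\omega')$ to zero. Otherwise set $1/z_{2l}=1/z_0-l$ and $z_{2l-1}=-z_{2l}$. The chain equations hold because $1/h(z)=1/z-1/2$. If $x|_S=\omega$, then $1/z_{2l}$ runs from $1/\tau$ to $1/(M\tau)$. If $x|_S=\omega'$, it runs from $-1/(M\tau)$ to $-1/\tau$. In both cases $z_{2L}$ has the required value, and $|z_l|\le M\tau$ throughout. ∎

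### B. The sign pattern

For $D\ge1$, call a matrix $J$ *$D$-admissible* if:

- it has the zero pattern of $A$, and its nonzero entries lie in $[1/D,D]$;
- writing the $l$-th row of a chain as $d_l\xi_{l-1}+d_l'\xi_l$, the product of $d_l/d_l'$ over any run of consecutive rows lies in $[1/D,D]$.

Every nonnegative matrix with the zero pattern of $A$ is $D$-admissible for some $D$.

Suppose $J\xi=0$, and consider the entries $\xi_\phi=\xi_{S,\phi}$ for one set $S$. They satisfy

$$\sum_{\phi}d_\phi\,\xi_\phi=0\ \text{ for each equation (E1)},\qquad \xi_{M\mathbf 1_\omega-\mathbf 1_{\omega'}}-d\,\xi_{\mathbf 1_\omega-M\mathbf 1_{\omega'}}=0\ \text{ for each chain}.\tag{7}$$

Each sum runs over the functions in that equation, and each relation has its own coefficients in $[1/D,D]$. The next lemma shows that a nonzero solution has the signs of a difference of two assignments.

**Lemma 3.** *For each $D$ there is $\vartheta=\vartheta(D)\in(0,1)$ with the following property. Suppose $X=\max_{\phi\in\mathcal F_S}|\xi_\phi|>0$, and the relations (7) hold with errors at most $\vartheta X$. Then there are distinct $\omega^+,\omega^-\in\Omega_S$ such that, for every ternary $\phi$ with $\phi(\omega^+)>\phi(\omega^-)$,*

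$$\xi_\phi\ge\vartheta X\qquad\text{and}\qquad\xi_{-\phi}\le-\vartheta X.$$

*Proof.* See Appendix B.4. ∎

These local pairs can be assembled into two distinct satisfying assignments. If the formula does not have two, no kernel vector can exist. The quantitative statement is as follows.

**Proposition 1.** *If the formula has at most one satisfying assignment, then every $D$-admissible $J$ satisfies*

$$\frac{c_D}{m^{5/2}L}\,\|\xi\|\le\|J\xi\|\le C_D\,m^2\|\xi\|\qquad\text{for all }\xi.$$

*In particular, $A$ is an L-matrix.*

*Proof.* See Appendix B.5. ∎

### C. The lower bound

**Theorem 2.** *Suppose NP ≠ RP, and fix rational $R,\zeta>0$. There is no efficient estimator on either of the following classes:*

*(a) experiments satisfying Assumption 2 with $r=R$;*

*(b) experiments satisfying Assumption 2 with $r\le K^{-1/2+\zeta}$.*

*This remains true when all $\mu_e=1$, each neuron receives at most three synapses, and $u$ and $v$ are constant.*

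*Proof.* By Appendix A, it suffices to show that an efficient estimator finds, in randomized polynomial time, the satisfying assignment $x$ of any 3-CNF formula that has exactly one. In case (a), take $L=\max\{2B,\lceil3B/R\rceil\}$. In case (b), take $r=3B/L$, with $L$ chosen below. In both cases $rL\le C$.

*The experiment.* Use one synaptic type for each unknown of (E1)–(E3). Hold two presynaptic neurons at $v^0$ and $v^1$ by constant currents. For each equation, add a neuron that receives one unit synapse for each unknown in that equation. These synapses come from the neuron at $v^1$ if the equation involves $h$, and from the neuron at $v^0$ otherwise.

By (5), equation $j$ says that the equilibrium gates of neuron $j$ sum to a rational number $y_j$. This number is computable from the formula, without knowing $x$. Apply the current $u_j=\nu+1-\nu_{\rm L}+y_j$.

Let $z$ be the solution from Lemma 2, and set $\eta_k=-2\operatorname{artanh}z_k$. Since $|z_k|\le B/L\le1/2$, we have $|\eta_k|\le3B/L\le r$. With this parameter, the network has an equilibrium with $v_j=\nu+1$ for every equation $j$. We take that equilibrium as the experiment. It has $V\le C$.

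*Excitation.* Along any path, $\sigma'$ and $1-\hat w_e$ are bounded above and away from zero. By (3), for $t\ge1$ the matrix $\Psi(t)$ has the pattern of $A$, with nonzero entries between two positive constants depending on the path. It is therefore $D$-admissible with $D$ independent of $t$. Proposition 1 gives Assumption 2(ii) with $T=2$.

Along the nominal path, the nonzero entries in each row are equal. They are at most $C$ for $t\ge0$, and at least $c$ for $t\ge1$. By Lemma 1, along any model path the ratio of two nonzero entries in a row is at most $e^{2\Gamma r}$. The product of at most $2L$ such ratios is at most $e^{4\Gamma rL}\le C$, and the same holds for its inverse. Hence $\Psi(t)$ is $C$-admissible for $t\ge1$. Proposition 1 gives Assumption 2(i) with

$$T=2,\qquad\delta=c\,m^{-5}L^{-2},\qquad\Delta=C\,m^4.\tag{8}$$

We may take $c\le1\le C$. In case (b), it follows that $r\sqrt K\le Cm^{9/2}$ and $K^\zeta\ge L^{2\zeta}$. A sufficiently large polynomial $L=L(m)$ therefore gives $r\le K^{-1/2+\zeta}$.

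*Decoding.* The network has polynomial size, and all sample requests can be answered without knowing $x$. Run the estimator with $\varepsilon=\tau/2$. Consider the type indexed by $S=\{i\}$ and the coordinate function $x_i$. Its half-activation is $0$ if $x_i=0$, and at most $-2\tau$ if $x_i=1$. Thus the estimate determines $x$. ∎

**Remark 1.** The hard networks are globally identifiable. By the mean value theorem, the difference between the equilibrium sums for parameters $\eta$ and $\eta'$ is $J(\eta'-\eta)$, with $J$ admissible. The data therefore determine $\eta$ in all of $\mathbb R^n$. For $\eta,\eta'\in H$, the bound $|\sigma''|\le\sigma'$ makes $J$ $C$-admissible, so the inverse map has Lipschitz constant at most $Cm^{5/2}L$. Polynomial precision thus suffices to determine the answer, and the obstruction is purely computational.

**Remark 2.** The choice $L=2B\cdot2^{\lceil\sqrt m\rceil}$ gives $r\le K^{-1/2}(\log K)^{10}$ for large $m$. An efficient estimator for that radius would find unique satisfying assignments in randomized time $2^{O(\sqrt m)}$.

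## V. Application to a single neuron

In Theorem 2, many synapses share a half-activation. This can be avoided by presenting the equations to one neuron in succession. The gate transients between equations depend on the solution. We hide them by holding the neuron at the synaptic reversal potential, where no synaptic current flows.

**Theorem 3.** *Suppose NP ≠ RP. With Assumption 2(i) in place of Assumption 2, parts (a) and (b) of Theorem 2 hold for experiments in which only one neuron receives synapses, all $\mu_e=1$, and each synapse has its own half-activation.*

*Proof.* See Appendix B.6. ∎

The voltages in these experiments are periodic. Because a sigmoid never vanishes, silencing the unused synapses requires presynaptic voltages whose magnitude grows logarithmically with the network size.

## VI. Concluding remarks

For the networks (1), the uncertainty in half-activations that can always be resolved efficiently is $K^{-1/2}$, up to factors $K^\zeta$, provided NP ≠ RP. The locality of [4, Theorem 2] therefore cannot be removed by a change of observer. An efficient global design needs a hypothesis beyond persistent excitation, identifiability and monotone activation curves.

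The lower bounds are asymptotic and worst-case, and their constants are very large. They do not explain the good behaviour of (2) on small models. It remains open whether (2) itself, with a projection, attains the radius of Theorem 1, and whether the factor $K^\zeta$ can be replaced by a constant.

## Appendix

### A. Unique satisfiability

RP is the class of problems decidable in randomized polynomial time with no false positives. The Valiant–Vazirani theorem [17], followed by the standard solution-preserving conversion to 3-CNF, gives a randomized polynomial-time map from formulas to 3-CNF formulas with two properties. An unsatisfiable formula is always mapped to an unsatisfiable one. A satisfiable formula is mapped, with at least inverse polynomial probability, to one with exactly one satisfying assignment.

Suppose a randomized polynomial-time algorithm finds the assignment, with probability at least $2/3$, whenever it is unique. We can run it on the image formula, stop it at its time bound, check its output, and repeat. This gives NP = RP.

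### B. Proofs

#### 1) Proof of the claim in Example 1

Since $u$ and $v$ are constant, (2)–(3) is autonomous and depends smoothly on $\mu$. Set $\mu=0$. The swapped parameter reproduces the data, so there is an equilibrium with $\hat z=(-1/4,1/4)$, with $\hat v=v$, and with $\hat w,q,\Psi$ at their steady states. There $G=\Psi^{\mathsf T}\Psi\succ0$, because $h'(1/4)\ne h'(-1/4)$. The equilibrium $P\succ0$ commutes with $G$ and satisfies $PG=\alpha I+\beta P^{-1}\succeq\alpha I$.

Since $v-\hat v=0$, the linearization is block triangular in $(\hat v,\hat w,\hat\eta)$, $(q,\Psi)$ and $P$. Denote perturbations by tildes. In the first block, use the coordinates of [4], namely $e_w=\tilde w-\Psi_w\tilde\eta/\gamma$ and $e_v=\tilde v-\Psi\tilde\eta/\gamma$. Then

$$\dot e_w=(\partial_wg)e_w,\qquad\dot e_v=-\gamma e_v+(\partial_wf)e_w,\qquad\dot{\tilde\eta}=-PG\tilde\eta-\gamma P\Psi^{\mathsf T}e_v.$$

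This block is Hurwitz, since $\partial_wg$ is diagonal with entries at most $-b$. The second block is triangular with negative diagonal. The third is $\tilde P\mapsto\alpha\tilde P-\tilde PGP-PG\tilde P$, whose eigenvalues are at most $-\alpha$. By the implicit function theorem, the equilibrium persists for small $\mu>0$, and its linearization remains Hurwitz. ∎

#### 2) Proof of Lemma 1

Consider the model paths driven by $s\hat\eta(t)$, for $s\in[0,1]$. Fix one synapse, and drop its indices and the hat on $w$. We have $q\ge0$ and $0\le w\le\bar w$. Moreover,

$$\frac{d}{dt}\frac q{1-w}=a\sigma'-\frac{b}{1-w}\cdot\frac q{1-w},$$

so $q\le a(1-w)/(4b)$. The derivatives with respect to $s$ start from zero and satisfy

$$\begin{aligned}\tfrac{d}{dt}\partial_sw&=-(a\sigma+b)\,\partial_sw-a\sigma'\hat\eta\,(1-w),\\ \tfrac{d}{dt}\partial_sq&=-(a\sigma+b)\,\partial_sq+a\sigma'\hat\eta\,q-a\sigma''\hat\eta\,(1-w)-a\sigma'\,\partial_sw.\end{aligned}$$

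Comparing the first equation with (3) gives $|\partial_sw|\le rq$. The forcing in the second equation is therefore bounded in magnitude by

$$ra\sigma'(2q+1-w)\le\Gamma r\,a\sigma'(1-w).$$

A second comparison gives $|\partial_sq|\le\Gamma rq$. Integrating in $s$ shows that $q$ lies within a factor $e^{\Gamma r}$ of its nominal value. Since $v_i\ge\nu$, the filter defining $\Psi$ preserves these inequalities. ∎

#### 3) Proof of Theorem 1

For constant $\eta'\in H$, let $w(t;\eta')$ solve (1b) from zero, driven by the measured $v$. Define $y(t;\eta')$ by

$$\dot y_i=-\gamma y_i-\gamma\sum_{e\in E_i}\mu_e(v_i-\nu)\,w_e(t;\eta'),\qquad y(0)=0.$$

Then $\partial_{\eta'}y$ is the matrix $\Psi$ along the constant model path $\eta'$. Put $\xi=\hat\eta^j-\eta$. Integrating along the segment from $\eta$ to $\hat\eta^j$ and using Lemma 1, we obtain

$$y(t;\hat\eta^j)-y(t;\eta)=\Psi_0(t)\xi+d(t),\qquad|d(t)|\le(e^{\Gamma r}-1)\Psi_0(t)|\xi|.$$

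Let $\mathcal G:\mathbb R^n\to L^2(I_j)$ be multiplication by $\Psi_0$. By (4), $\delta I\preceq\mathcal G^*\mathcal G\preceq\Delta I$. Since $e^{\Gamma r}-1\le1/(2\sqrt K)$, we have $\|d\|_{L^2}\le\sqrt\delta\,\|\xi\|/2$. Expanding the square and using $\|\mathcal G\|^2\le\Delta$ gives

$$\Big\|\xi-\frac{\mathcal G^*(\mathcal G\xi+d)}{\Delta}\Big\|^2\le\|\xi\|^2-\frac{\|\mathcal G\xi\|_{L^2}^2-\|d\|_{L^2}^2}{\Delta}\le\Big(1-\frac3{8K}\Big)^2\|\xi\|^2.\tag{9}$$

It remains to bound the transient

$$\rho(t)=\gamma(\hat v-v)-\big(y(t;\hat\eta^j)-y(t;\eta)\big).$$

The gates contract at rate at least $b$, so

$$|w_e(t)-w_e(t;\eta)|\le e^{-bt},\qquad|\hat w_e(t)-w_e(t;\hat\eta^j)|\le\frac a4\int_0^te^{-b(t-t')}\|\hat\eta(t')-\hat\eta^j\|\,dt'.$$

The transient is obtained by passing these differences through the filter defining $y$. With $\lambda=\min\{b,\gamma\}/2$, it follows that for $t\in I_j$,

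$$\|\rho(t)\|\le CNV\Big(e^{-\lambda t}+\int_0^{t_j}e^{-\lambda(t-t')}\|\hat\eta(t')-\hat\eta^j\|\,dt'\Big).$$

Let $\varrho=1-1/(4K)\ge3/4$. Assume inductively that $\|\hat\eta^l-\eta\|\le\sqrt n\,\varrho^l$ for $l\le j$. This holds for $j=0$ because $r\le1/4$. Our choice of $T_0$ ensures $e^{-\lambda T_0}\le1/2$. The expression in parentheses is then at most

$$e^{-\lambda(t-t_j)}\Big(2^{-j}+\frac{2\sqrt n}{\lambda}\sum_{l<j}2^{-(j-1-l)}\varrho^l\Big)\le Ce^{-\lambda(t-t_j)}\sqrt n\,\varrho^j.$$

For $T_0$ as in the statement, we conclude that

$$\frac{\|\mathcal G^*\rho\|}{\Delta}\le\frac{CNVe^{-\lambda T_0}}{\sqrt\Delta}\sqrt n\,\varrho^j\le\frac{\sqrt n\,\varrho^j}{16K}.$$

The projection fixes $\eta$ and is nonexpansive. Together with (9), this gives

$$\|\hat\eta^{j+1}-\eta\|\le\Big(1-\frac5{16K}\Big)\sqrt n\,\varrho^j,$$

which closes the induction with a margin of $\sqrt n\,\varrho^j/(16K)$. The state errors obey stable linear equations driven by the parameter error, so they decay exponentially.

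Finally, stop when $\sqrt n\,\varrho^j\le\varepsilon$. This takes $O(K\log(2+n/\varepsilon))$ updates. Until then, the margin absorbs a numerical error of $\varepsilon/(16K)$ in each update. The signals in (6) are generated by cascades of at most three scalar linear equations. Their decay rates are at least $\min\{b,\gamma\}$, and on each $[t_j,t_{j+1})$ their coefficients have polynomial bounds and Lipschitz constants. Euler's method, with inverse polynomial step size and sample precision, therefore attains the required accuracy. ∎

#### 4) Proof of Lemma 3

Suppose first that (7) holds exactly. Write $s(\phi)\in\{-1,0,1\}$ for the sign of $\xi_\phi$, and call $\phi$ *positive* if $s(\phi)=1$.

*Rules for signs.* The one-term equations (E1) show that constants have sign zero. The two-term equations show that $s(-\phi)=-s(\phi)$, and that adding a constant preserves the sign within $\mathcal F_S$. We claim that, whenever $\phi,\psi,\phi+\psi\in\mathcal F_S$,

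$$s(\phi)\ge0,\ s(\psi)\ge0\quad\Longrightarrow\quad s(\phi+\psi)=\max\{s(\phi),s(\psi)\}.\tag{10}$$

If $\phi$, $\psi$ and $-\phi-\psi$ are distinct, this follows from their equation (E1). Otherwise these three functions are $\chi,\chi,-2\chi$ in some order. The case of constant $\chi$ is trivial. For nonconstant $\chi$, use the equation for the distinct functions $\chi,\chi+1,-2\chi$, which have the same signs. Rule (10) extends to longer sums whose partial sums stay in $\mathcal F_S$.

*The pair.* Some $s(\mathbf 1_\omega)$ is nonzero, since otherwise (10) gives $s\equiv0$. The indicators sum to a constant, so both signs occur among them. By (10), the relation $s(\mathbf 1_\omega-\mathbf 1_{\omega'})\ge0$ is a total preorder on $\Omega_S$. Let $\omega^+$ be a greatest element and $\omega^-$ a least element, and abbreviate $\mathbf 1_\pm=\mathbf 1_{\omega^\pm}$. By (10), $\mathbf 1_+$ and $-\mathbf 1_-$ are positive. In particular, $\omega^+\ne\omega^-$.

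For $\omega\notin\{\omega^+,\omega^-\}$, the functions

$$M\mathbf 1_+-\mathbf 1_\omega=(\mathbf 1_+-\mathbf 1_\omega)+(M-1)\mathbf 1_+,\qquad\mathbf 1_\omega-M\mathbf 1_-=(\mathbf 1_\omega-\mathbf 1_-)+(M-1)(-\mathbf 1_-)$$

are positive by (10). The chain relations in (7) then show that $\mathbf 1_+-M\mathbf 1_\omega$ and $M\mathbf 1_\omega-\mathbf 1_-$ are positive.

*Ternary functions.* Let $\phi$ be ternary with $k=\phi(\omega^+)-\phi(\omega^-)\in\{1,2\}$. Put $\chi=2\phi-\phi(\omega^+)-\phi(\omega^-)$, so that $\chi(\omega^\pm)=\pm k$ and $|\chi|\le3$. Let $\chi_+$ and $\chi_-$ be its positive and negative parts, and let $p_\pm=\sum\chi_\pm(\omega)$. Here and in the next display, sums run over $\omega\notin\{\omega^+,\omega^-\}$. Since $|\Omega_S|\le32$, we have $p_++p_-\le90<M$. Now

$$M\chi=\sum\chi_+(\omega)(M\mathbf 1_\omega-\mathbf 1_-)+\sum\chi_-(\omega)(\mathbf 1_+-M\mathbf 1_\omega)+(Mk-p_-)\mathbf 1_++(Mk-p_+)(-\mathbf 1_-).$$

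This is a nonempty sum of positive functions, with partial sums bounded by $94M<B$. Hence $M\chi$ is positive, and so is $2M\phi$, which differs from it by a constant. If $s(\phi)\le0$, applying (10) to copies of $-\phi$ would contradict this. Thus $\xi_\phi>0>\xi_{-\phi}$.

*Approximate relations.* Suppose no $\vartheta$ works. Take counterexamples with $X=1$ and $\vartheta\to0$. The relations (7) depend on $\Omega_S$ only through its size. We may therefore pass to a subsequence along which $|\Omega_S|$ is fixed and the vectors and coefficients converge. The limit is a nonzero exact solution, so it has a pair $\omega^\pm$ satisfying the finitely many strict inequalities just proved. These inequalities hold with a fixed margin far along the subsequence, a contradiction. ∎

#### 5) Proof of Proposition 1

The row sums of $J$ are at most $3D$, and its column sums are at most $CDm^4$. This gives the upper bound.

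For the lower bound, put $\varepsilon=D^2\sqrt{2L}\,\|J\xi\|$. Solving the rows of a chain recursively and applying the Cauchy–Schwarz inequality gives

$$|\xi_l-(-1)^l\pi_l\,\xi_0|\le\varepsilon\quad\text{for some }\pi_l\in[1/D,D],\qquad l=1,\dots,2L.\tag{11}$$

Thus the relations (7), and the homogeneous relations given by the rows (E2) of $J$, hold with errors at most $\varepsilon$.

We claim that every core entry of $\xi$ has magnitude at most $4D^5\vartheta^{-2}\varepsilon$. Given this claim, (11) bounds all $O(m^5L)$ entries by $C_D\varepsilon$. Hence $\|\xi\|\le C_Dm^{5/2}L\|J\xi\|$, as required.

Suppose the claim fails. Scale $\xi$ so that its largest core entry has magnitude one. Then $\varepsilon<\vartheta^2/(4D^5)$. We construct two distinct satisfying assignments.

*Step 1: local pairs.* Apply Lemma 3 to a set $S_0$ carrying the largest core entry. Its two assignments differ in some coordinate $j$, so $|\xi_{S_0,\pm x_j}|\ge\vartheta$. Apply (E2) from $S_0$ to $\{j\}$, and then from $\{j\}$ to any $S\ni j$. This gives

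$$|\xi_{\{j\},x_j}|\ge\frac{\vartheta}{2D^2},\qquad\max_\phi|\xi_{S,\phi}|\ge X_0:=\frac{\vartheta}{4D^4}.$$

Since $\varepsilon<\vartheta X_0/D$, Lemma 3 supplies a pair $(\omega_S^+,\omega_S^-)$ for every $S\ni j$, with margin at least $\vartheta X_0$. Let $Z(S)\ne\emptyset$ be the set of coordinates in which the two assignments differ.

*Step 2: restriction.* Suppose $j\in S\subsetneq S'$ and $Z(S')\cap S\ne\emptyset$. We show that the pair of $S'$ restricts to the pair of $S$. In particular,

$$Z(S)=Z(S')\cap S.\tag{12}$$

Let $(\kappa^+,\kappa^-)$ be the restricted pair, so that $\kappa^+\ne\kappa^-$. If $\kappa^+\ne\omega_S^+$, take $\phi=\mathbf 1_{\kappa^+}-\mathbf 1_{\omega_S^+}$. If instead $\kappa^-\ne\omega_S^-$, take $\phi=\mathbf 1_{\omega_S^-}-\mathbf 1_{\kappa^-}$. In either case,

$$\phi(\kappa^+)>\phi(\kappa^-),\qquad\phi(\omega_S^+)<\phi(\omega_S^-).$$

Both $\xi_{S,\phi}$ and $\xi_{S',-\phi}$ are then at most $-\vartheta X_0$. Their row (E2) has error at least $2\vartheta X_0/D>\varepsilon$, a contradiction.

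*Step 3: a coordinate that always differs.* Write $i\succ k$ if $Z(\{j,i,k\})$ contains $i$ but not $k$. This relation is irreflexive. To prove transitivity, let $i\succ k\succ l$ and $Q=\{j,i,k,l\}$. If $Z(Q)$ met $\{j,k,l\}$, then (12) would give $k\in Z(Q)$. A second use of (12) would give $k\in Z(\{j,i,k\})$, contrary to $i\succ k$. Hence $Z(Q)=\{i\}$ and $i\ne l$. By (12), $i\succ l$.

We can therefore choose $i$ such that no $k$ satisfies $k\succ i$. Then $i\in Z(S)$ for every $S\supseteq\{i,j\}$. Indeed, otherwise any $k\in Z(S)$ would satisfy $k\succ i$, by (12).

*Step 4: global assignments.* Define $x_k^\pm$ as the $k$-th coordinate of $\omega^\pm_{\{i,j,k\}}$. By Steps 2 and 3, $x^\pm|_S=\omega_S^\pm\in\Omega_S$ whenever $S\supseteq\{i,j\}$ and $|S|\le5$. The variables of every clause lie in such a set, so $x^+$ and $x^-$ both satisfy the formula. They differ in coordinate $i$, contradicting the hypothesis. ∎

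#### 6) Proof of Theorem 3

Keep $L$, $r$, $\eta$ and the numbers $y_j$ from the proof of Theorem 2. Let $A_1,\dots,A_\ell$ be the rows of $A$. For each of the $n$ unknowns, use a separate presynaptic neuron and a unit synapse onto a common neuron. Denote the voltage and input of that neuron by $v$ and $u$. Set $\Lambda=\lceil C_0\log(mL)\rceil$, where $C_0$ is chosen last. The constants $c,C$ below do not depend on $C_0$.

*The experiment.* Cycle through the equations, giving each a slot of length $\Lambda+3$. Within slot $j$, prescribe the voltages as follows.

- During $[0,1]$, move the presynaptic voltages to their targets along cubics with zero end slopes, and then hold them. For unknowns in equation $j$, the target is $v^0$ or $v^1$, as before. For all other unknowns, it is $-\Lambda$.
- Keep $v=\nu$, except during $[\Lambda+1,\Lambda+2]$. There let $v-\nu$ follow the pulse $16t^2(1-t)^2$, with $t\in[0,1]$.

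Start the gates at zero, and define all inputs by (1a). This is an experiment with $V\le C(n+\Lambda)$. Put $\varepsilon_\Lambda=e^{-c\Lambda}$, with $c$ sufficiently small.

*The data.* When pulse $j$ begins, the presynaptic voltages have been constant for a time $\Lambda$. The gates in equation $j$ are within $C\varepsilon_\Lambda$ of equilibrium, and all other gates are at most $C\varepsilon_\Lambda$. Outside the pulses, no synaptic current flows. Throughout slot $j$, therefore,

$$\big|u-\dot v-(v-\nu_{\rm L})-y_j(v-\nu)\big|\le Cn\varepsilon_\Lambda.\tag{13}$$

Thus $u$ can be computed to this precision without knowing $x$. All other measured signals are explicit.

*Excitation.* Only one row of $\Psi$ is nonzero, and we identify $\Psi$ with that row. Consider the nominal path during pulse $j$. The sensitivities $q_e$ outside equation $j$ are at most $C\varepsilon_\Lambda$. Those in equation $j$ are within $C\varepsilon_\Lambda$ of a common positive constant, determined by $v^0$ or $v^1$. Earlier pulses contribute at most $C\varepsilon_\Lambda$ to each entry of $\Psi_0$. At offset $t\in[0,1]$ in the last unit of slot $j$, it follows that

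$$\Psi_0=\psi_j(t)A_j+O(\varepsilon_\Lambda)\quad\text{entrywise},\qquad c\le\psi_j(t)\le C.$$

Now take any model path, and stack the $\ell$ rows $\Psi$ obtained at the same offset during one cycle. By Lemma 1 and $rL\le C$, the result is a $C$-admissible matrix plus an error of norm at most $C\sqrt{n\ell}\,\varepsilon_\Lambda$. Every window of length $T=2\ell(\Lambda+3)$ contains a full cycle. For large $C_0$, Proposition 1 gives the lower bound in (4), with $\delta=c\,m^{-5}L^{-2}$.

For the upper bound, suppose the most recent pulse belongs to equation $j$ and began at time $t^*$. Then

$$0\le\Psi(t)\le Ce^{-\gamma(t-t^*)}A_j+C\varepsilon_\Lambda$$

entrywise. Before the first pulse, $\Psi=0$. Integrating over any window of length $T$ gives, for large $C_0$,

$$\int(\Psi\xi)^2\,dt\le C\big\|A|\xi|\big\|^2+CTn\varepsilon_\Lambda^2\|\xi\|^2\le Cm^4\|\xi\|^2.$$

Assumption 2(i) therefore holds with $\delta$ and $\Delta$ as in (8). In case (b), we choose the polynomial $L(m)$ for these constants as before.

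*The reduction.* An efficient estimator, run with accuracy $\tau/2$, has total cost at most $Q=(mL\Lambda)^d$, for some $d$ independent of $C_0$. It cannot request a precision finer than $1/Q$. Choose $C_0$ so large that the error in (13) is at most $1/(2Q)$. Every request can then be answered validly without knowing $x$. Decoding as in Theorem 2 recovers $x$ in randomized polynomial time, and Appendix A gives NP = RP. ∎
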